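\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\hil}{\mathcal{X}}
\newcommand{\hili}{{\mathcal{X}_i}}
\newcommand{\sub}{\mathcal{Y}}
\newcommand{\pd}{\mathbb{S}_{\succ}}
\newcommand{\dom}{\mathbb{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\dfn}{\mathrel{\mathop:}=}
\newcommand{\inner}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\pare}[1]{\left(#1\right)}

\begin{document}

\title[Equilibrium Price Impact: A Short Proof]{Equilibrium Price Impact Under Restricted Participation: A Short Proof of a Theorem of Anthropelos and Kardaras}
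\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit a thin market in which each trader has strictly concave linear-quadratic preferences and access to a subset of the securities. Anthropelos and Kardaras showed that, if every security has at least three traders, there is exactly one equilibrium in linear demand schedules with symmetric, positive definite slope matrices, and that iterated best responses converge to it from any such initial slopes. We give a self-contained, half-page proof of the full theorem. Existence is obtained by monotone iteration, as in their paper. A single chain of matrix inequalities then gives both convergence and uniqueness. It also gives an explicit geometric rate that does not depend on the starting point.
\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Discussion}

When a few large traders meet in a double auction, each of them moves prices by an amount that depends on how elastic the others' demands are. Those elasticities depend, in turn, on the others' own price impacts. With several securities, this circularity becomes a system of nonlinear matrix equations. If traders disagree about covariances, or are admitted to different sets of securities, the matrices need not commute, and the system does not in general split into scalar problems.

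\citet[Theorem 1.5]{AntKar24} proved that the system nevertheless has exactly one positive definite solution when every security has at least three traders, and that best-response iteration finds it from any positive definite starting point.\footnote{This is Theorem 1.4 in the early version of their paper, entitled \emph{Equilibrium in thin security markets under restricted participation}.} Their proof passes through seven lemmas. It constructs extremal fixed points, differentiates the best-response map twice along the segment joining them, and deduces concavity from an inequality for block inverses. Uniqueness comes from prolonging that segment, and convergence requires a further argument.

\subsection*{Contributions}

We prove the same statement, under the same hypotheses, as Theorem~\ref{thm:main} below. The proof rests on reading the equations in terms of \emph{inverse} demand slopes:
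\[
\text{inverse slope} \;=\; \text{risk term} \;+\; \text{price impact}.
\]
Suppose that the inverse slopes are within some relative error of their equilibrium values. The price impacts they generate are then within the same relative error, while the risk terms carry no error at all. At equilibrium, price impact makes up at most a fraction $\theta<1$ of the sum. Hence one round of best responses multiplies the error bound by $\theta$. Every sequence of best responses therefore converges to the equilibrium at hand, which leaves no room for a second one.

The rigorous version, in \S\ref{app:main}, is hardly longer than this description. Its main tool is the fact that matrix inversion reverses order. It also supplies a rate of convergence, absent from the original theorem, which Proposition~\ref{prop:rate} expresses in terms of the market's inputs.

\subsection*{Connections with existing literature}

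The equilibrium concept descends from \citet{Kyl89}, \citet{RosWer15} and \citet{MalRos17}; the last of these already exploits monotonicity of best responses. Our existence step is not new. Its starting point, a small multiple of the traders' coordinate projections, and the monotone iteration from there are both taken from \citet{AntKar24}. It is their proofs of uniqueness and convergence that we replace, and we know of no other proof of their theorem. In a related model of production networks, where each strategy reduces to one number, \citet{Biz26} obtains uniqueness from a concave potential.

The underlying principle, that an increasing map which grows less than proportionally shrinks ratios, is classical and goes back at least to \citet{Kra64}. \citet{Du90} obtains geometric convergence for increasing concave operators by tracking the gap between such a ratio and one, as we do. That adding a fixed positive definite matrix is a contraction in the metric of \citet{Tho63} is a familiar idea for Riccati equations; see \citet{LivWoj94} and \citet{LeeLim08}. The closest matrix recursion we know of is Gaussian belief propagation, as analysed by \citet{DuEtAl18}. They establish monotonicity and strict subhomogeneity, then prove uniqueness, then deduce convergence from two auxiliary monotone sequences, and finally study the rate in Thompson's metric.

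These methods could be adapted to the present problem, but each would bring in something that we do without. Du's theorem requires concavity of the map. Banach's theorem requires a complete metric space and a contraction estimate for all pairs of points in an invariant set. The route through subhomogeneity treats uniqueness and convergence separately. Here we compare iterates with the equilibrium only, and use that the update of inverse slopes is \emph{exactly affine} along the ray through it. No general fixed point theorem, and no result from the papers above, is invoked.

\subsection*{Structure of the paper}

The model and the theorem are in Section~\ref{sec:model}, and the rate of convergence is in Section~\ref{sec:rate}. Section~\ref{sec:conclusion} comments on the hypotheses. Appendix~\ref{app:proofs} contains the proofs.

\section{Equilibrium Demand Slopes with Restricted Participation}\label{sec:model}

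\subsection{Market and notation}

We mostly keep the notation of \citet{AntKar24}. Let $I$ be a finite set of traders and $K$ a finite nonempty set of securities, and put $\hil \dfn \mathbb{R}^K$. Trader $i$ may trade the securities in $K_i \subseteq K$. The corresponding coordinate subspace of $\hil$ is $\hili$, and $\pi_i$ is the orthogonal projection onto it. The traders of security $k$ form the set $I_k \dfn \{ i \in I : k \in K_i \}$.

For symmetric matrices, $P \preceq Q$ means that $Q-P$ is positive semidefinite. Given a subspace $\sub \subseteq \hil$, write $\pd^{\sub}$ for the symmetric matrices that vanish on $\sub^\perp$ and are positive definite on $\sub$. Inverting $P \in \pd^{\sub}$ on $\sub$ gives a matrix $P^{-\sub} \in \pd^{\sub}$. We use three textbook facts.
\begin{enumerate}
\item[(i)] Inversion reverses the order on $\pd^{\sub}$. This is visible from
\begin{equation}\label{eq:inverse}
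\inner{x}{P^{-\sub} x} = \max_{y \in \sub} \big( 2 \inner{x}{y} - \inner{y}{Py} \big).
\end{equation}
\item[(ii)] If $P, Q \in \pd^{\sub}$, then $cP \preceq Q$ for all small $c>0$. (Compare the extreme eigenvalues on $\sub$.)
\item[(iii)] A nondecreasing sequence of symmetric matrices that is bounded above converges. (The quadratic forms converge; now polarise.)
\end{enumerate}

A \emph{profile} is an element $\bX = (X_i;\, i \in I)$ of $\dom \dfn \prod_{i \in I} \pd^{\hili}$. Profiles are scaled and ordered componentwise, and $X_{-i} \dfn \sum_{j \neq i} X_j$. If $|I_k| \geq 3$ for every $k$, each security keeps at least two traders after any one trader is removed, so
\begin{equation}\label{eq:three}
\sum_{j \neq i} \pi_j \succeq 2\, \id, \qquad i \in I.
\end{equation}
By (ii), the matrices $X_{-i}$ and $\sum_{j \in I} X_j$ are then invertible for every profile. For invertibility alone, $|I_k| \geq 2$ suffices, by the same reasoning.

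\subsection{Preferences, price impact and equilibrium}

Up to a constant, trader $i$ values a position $q \in \hili$ at
\[
\inner{g_i}{q} - \frac{1}{2} \inner{q}{A_i q}, \qquad A_i \dfn B_i^{-\hili},
\]
where the vectors $g_i \in \hili$ and the profile $\bB = (B_i;\, i \in I) \in \dom$ are arbitrary. In the CARA-normal model, $A_i$ is the trader's subjective covariance matrix divided by risk tolerance.

At prices $p$, a trader with symmetric price impact $\Lambda_i$ has the first-order condition $g_i - \pi_i p = (A_i + \pi_i \Lambda_i \pi_i) q$. Demand is thus $q = X_i (g_i - p)$, where $X_i = (A_i + \pi_i \Lambda_i \pi_i)^{-\hili}$; dropping the sign, we call $X_i$ the \emph{slope}. The remaining traders must absorb any additional order of trader $i$, so a correctly perceived impact is $\Lambda_i = (X_{-i})^{-1}$. This motivates the definition used by \citet{AntKar24}.

\begin{defn}\label{def:nash}
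A \textbf{Nash equilibrium} consists of a profile $\bX^* \in \dom$ solving
\begin{equation}\label{eq:nash}
X_i^* = \pare{B_i^{-\hili} + \pi_i (X^*_{-i})^{-1} \pi_i}^{-\hili}, \qquad i \in I,
\end{equation}
together with the prices $p^* = (\sum_{j} X^*_j)^{-1} \sum_{j} X^*_j g_j$ and the positions $q_i^* = X_i^*(g_i - p^*)$, $i \in I$.
\end{defn}

Prices and positions are explicit functions of $\bX^*$, so we identify an equilibrium with its profile.

\subsection{Existence, uniqueness and global convergence}

\begin{thm}[Anthropelos and Kardaras]\label{thm:main}
Suppose that $|I_k| \geq 3$ for every $k \in K$. Then there is exactly one Nash equilibrium $\bX^*$ in the sense of Definition~\ref{def:nash}. Furthermore, for every $\bX^0 \in \dom$, the profiles given by
\begin{equation}\label{eq:iteration}
X_i^n \dfn \pare{B_i^{-\hili} + \pi_i (X^{n-1}_{-i})^{-1} \pi_i}^{-\hili}, \qquad i \in I, \quad n \geq 1,
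\end{equation}
converge to $\bX^*$ as $n \to \infty$.
\end{thm}

The proof is in \S\ref{app:main}.

\begin{rem}\label{rem:two}
\citet{AntKar24} also show that two traders are not enough: if $\min_{k} |I_k| = 2$, no Nash equilibrium exists. This is not needed for Theorem~\ref{thm:main}; for completeness, \S\ref{app:two} gives a brief proof.
\end{rem}

\section{Participation, Heterogeneity \& Speed of Convergence}\label{sec:rate}

The proof of Theorem~\ref{thm:main} traps the iterates between two multiples of the equilibrium, and so measures how fast they converge. Details are in \S\ref{app:rate}.

\begin{prop}\label{prop:rate}
Suppose that $m \dfn \min_{k} |I_k| \geq 3$. Let $0 < \ell \leq u$ satisfy $\ell \pi_i \preceq B_i \preceq u \pi_i$ for all $i \in I$, and set
\[
\theta \dfn 1 - \frac{m-2}{m-1} \cdot \frac{\ell}{u} \in (0,1).
\]
Given $\bX^0 \in \dom$, choose $a \in [0,1)$ and $b \geq 0$ such that
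\begin{equation}\label{eq:rate}
\frac{\bX^*}{1 + \theta^n b} \preceq \bX^n \preceq \frac{\bX^*}{1 - \theta^n a}
\end{equation}
holds for $n=0$. Then the iterates \eqref{eq:iteration} satisfy \eqref{eq:rate} for every $n \geq 0$.
\end{prop}

The starting point affects $a$ and $b$, but not $\theta$. The guaranteed rate improves when the thinnest security gains traders, and when the eigenvalues of the matrices $B_i$ on the spaces $\hili$ move closer together. Given $m$ and $\ell/u$, it is independent of the number of securities and of the pattern of restrictions.

\begin{rem}[A case of equality]
Take $m \geq 3$ unrestricted traders with $B_i = \id$, and $\ell = u = 1$. Then $\theta = 1/(m-1)$ and $X_i^* = (1-\theta)\, \id$. If all inverse slopes equal $y\, \id$, one update turns them into $(1 + \theta y)\, \id$. Thus, for any $s > -1$, the initial profile $\bX^*/(1+s)$ leads to $\bX^n = \bX^*/(1+\theta^n s)$. In this market, each of the bounds in \eqref{eq:rate} can be attained for all $n$.
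\end{rem}

\section{Conclusive Remarks}\label{sec:conclusion}

The proof separates the roles of the two hypotheses. The third trader of each security is needed only for existence, where it prevents the slopes from collapsing to zero. Positive definiteness of the risk terms $A_i$ bounds the slopes from above, and makes any equilibrium attract every profile. We make no claim about singular risk terms, such as those that arise when a trader can buy the same asset on several exchanges in the model of \citet{MalRos17}.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $\bX \in \dom$ and $i \in I$, put
\[
G_i(\bX) \dfn \pi_i (X_{-i})^{-1} \pi_i, \qquad F_i(\bX) \dfn \big( A_i + G_i(\bX) \big)^{-\hili}.
\]
The map $F \colon \dom \to \dom$ is continuous, equilibria are its fixed points, and \eqref{eq:iteration} reads $\bX^n = F(\bX^{n-1})$. By (i), each $G_i$ is nonincreasing, $F$ is nondecreasing, and $F(\bX) \preceq \bB$. Also, $G_i(\bX/t) = t\, G_i(\bX)$ for $t>0$.

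\smallskip
\noindent\emph{Existence.} Choose $\epsilon>0$ with $2 \epsilon \pi_i \preceq B_i$ for all $i$, and let $Z_i \dfn \epsilon \pi_i$. By \eqref{eq:three}, $Z_{-i} \succeq 2 \epsilon\, \id$, so
\[
A_i + G_i(\bZ) \preceq \frac{\pi_i}{2\epsilon} + \frac{\pi_i}{2\epsilon} = Z_i^{-\hili};
\]
that is, $\bZ \preceq F(\bZ)$. The iterates of $\bZ$ under $F$ are therefore nondecreasing, and they are bounded above by $\bB$. By (iii), they have a limit $\bX^*$. It lies in $\dom$ because $\bZ \preceq \bX^* \preceq \bB$, and it is a fixed point by continuity.

\smallskip
\noindent\emph{Convergence.} Write $G_i^* \dfn G_i(\bX^*)$ and $Y_i \dfn A_i + G_i^* = (X_i^*)^{-\hili}$. By (ii), there is $\theta \in (0,1)$ such that, for all $i$,
\begin{equation}\label{eq:theta}
(1-\theta) Y_i \preceq A_i, \qquad \text{or equivalently} \qquad G_i^* \preceq \theta Y_i.
\end{equation}
Suppose that $\bX \in \dom$, $a \in [0,1)$ and $b \geq 0$ satisfy
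\begin{equation}\label{eq:bracket}
\frac{\bX^*}{1+b} \preceq \bX \preceq \frac{\bX^*}{1-a}.
\end{equation}
Applying $G_i$ gives $(1-a) G_i^* \preceq G_i(\bX) \preceq (1+b) G_i^*$. Add $A_i$ and use \eqref{eq:theta}:
\[
(1-\theta a) Y_i \;\preceq\; Y_i - a G_i^* \;\preceq\; A_i + G_i(\bX) \;\preceq\; Y_i + b G_i^* \;\preceq\; (1+\theta b) Y_i.
\]
Upon inversion, this says that $F(\bX)$ satisfies \eqref{eq:bracket} with $(\theta a, \theta b)$ in place of $(a,b)$. By (ii), any $\bX^0 \in \dom$ satisfies \eqref{eq:bracket} for some $a \in [0,1)$ and $b \geq 0$. Induction then yields
\begin{equation}\label{eq:squeeze}
\frac{\bX^*}{1 + \theta^n b} \preceq \bX^n \preceq \frac{\bX^*}{1 - \theta^n a}, \qquad n \geq 0,
\end{equation}
and so $\bX^n \to \bX^*$.

\smallskip
\noindent\emph{Uniqueness.} If $\bX^0$ is an equilibrium, the sequence $(\bX^n)$ is constant, whence $\bX^0 = \bX^*$. \qed

\subsection{Proof of the claim in Remark~\ref{rem:two}}\label{app:two}

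Suppose that $\bX^*$ is an equilibrium and that $I_k = \{i,j\}$ with $i \neq j$. Let $e$ be the $k$th unit vector, and put $x \dfn X_i^* e \in \hili \setminus \{0\}$. By \eqref{eq:nash} and \eqref{eq:inverse},
\begin{align*}
\inner{e}{X_i^* e} = \inner{x}{(X_i^*)^{-\hili} x} &> \inner{x}{(X^*_{-i})^{-1} x} \\
&\geq 2 \inner{x}{e} - \inner{e}{X^*_{-i} e} = 2 \inner{e}{X_i^* e} - \inner{e}{X_j^* e}.
\end{align*}
Hence $\inner{e}{X_j^* e} > \inner{e}{X_i^* e}$. Exchanging $i$ and $j$ gives the opposite strict inequality, which is impossible. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

This time let $Z_i \dfn \frac{m-2}{m-1}\, \ell \pi_i$. Since $\sum_{j \neq i} \pi_j \succeq (m-1)\, \id$, we have $Z_{-i} \succeq (m-2) \ell\, \id$, and therefore
\[
A_i + G_i(\bZ) \preceq \frac{\pi_i}{\ell} + \frac{\pi_i}{(m-2) \ell} = Z_i^{-\hili}.
\]
Thus the iterates of $\bZ$ are nondecreasing. By Theorem~\ref{thm:main} they converge to $\bX^*$, so $X_i^* \succeq Z_i = (1-\theta) u \pi_i \succeq (1-\theta) B_i$. Inverting shows that the stated $\theta$ satisfies \eqref{eq:theta}. This is the only property of $\theta \in (0,1)$ used in deriving \eqref{eq:squeeze}, and \eqref{eq:rate} follows. \qed

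\end{document}
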